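\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\greedy}{greedy}
\DeclareMathOperator{\work}{work}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tight}{tight}
\DeclareMathOperator{\select}{select}
\DeclareMathOperator{\shift}{shift}
\DeclareMathOperator{\test}{test}
\newcommand{\Prob}{1\mid\mid\sum U_j}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Before}[1]{S^{\prec #1}}
\newcommand{\Upto}[1]{S^{\preceq #1}}

\title{Minimizing the Number of Late Jobs with a Single Carry:\\
Parallel and Dynamic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
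\maketitle

\begin{abstract}
Given $n$ jobs with deadlines and processing times, Moore's 1968 greedy
algorithm finds a largest subset that one machine can complete on time.
Each of its decisions appears to depend on the whole set of jobs
accepted earlier. We show that one number suffices: Moore's set is
obtained from Edmonds' greedy vector for the scheduling polymatroid of
Menezes and Plaxton by a left-to-right pass with a single carry. The
effect of $m$ jobs on the carry has a description of size $O(m)$, and
two such descriptions can be composed by merging.

This yields a deterministic CREW PRAM algorithm that minimizes the
number of late jobs in $O(\log n\log\log n)$ time and $O(n\log n)$ work,
with unit-cost arithmetic. The work is optimal in the algebraic
computation tree model. The best previous polylogarithmic-time algorithm
known to us, due to Rote (1986), uses $n^2$ processors.

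It also yields a tradeoff between time and accuracy when jobs are
inserted and deleted. If all processing times are within a factor $\rho$
of one another, then for any integer $k\geq1$ we can implicitly maintain
a solution with at most $k$ more late jobs than the optimum in
$O(\rho^{1/k}\log^3n+k\log^2n+\log^4n)$ worst-case time per update. Under
the online matrix-vector conjecture, for fixed $k$ the exponent $1/k$
cannot be reduced below $1/(2k)$, even if all updates are insertions or
all are deletions. For $\rho\leq3$, an error of one job costs
$O(\log^4n)$ time per update, whereas the conjecture excludes exact
answers in $O(n^{1/2-\varepsilon})$ time for every $\varepsilon>0$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the scheduling problem $\Prob$, there are $n$ jobs available at time
zero, each with a processing time and a deadline, and we wish to run
them on one machine so that as few as possible finish late. Call a set
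of jobs feasible if all of its members can be completed on time. Since
the late jobs may as well be run last, the task is to find a largest
feasible set.

Two algorithms appear in Moore's 1968 paper~\cite{Moore68}. One,
credited to Hodgson, scans the jobs by deadline and evicts a longest job
whenever a deadline is missed; it takes $O(n\log n)$ time. The other,
which we call the greedy algorithm, scans the jobs from shortest to
longest and keeps each job that does not destroy feasibility. Lin and
Wang~\cite{LinWang07} showed that its output has the least total
processing time of any largest feasible set. Zhao and Yuan implemented
each of its feasibility tests in amortized logarithmic time (see the
account in~\cite[Sec.~3.2]{MP26}), and Menezes and Plaxton~\cite{MP26}
did so in worst-case logarithmic time.

Menezes and Plaxton also investigate why the greedy algorithm works.
They associate a polymatroid with the jobs, and show that once the
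shorter \emph{accepted} jobs have been contracted, it induces a matroid
on the jobs of the next processing time. They note that Edmonds' greedy
algorithm~\cite{Edmonds70} for the polymatroid itself solves a different
problem, since it may take part of a job. In all of these accounts, each
job is tested against the set of jobs accepted before it. This chain of
dependencies is an obstacle in two settings.

The first is parallel computation. Building on the binary tree method of
Dekel and Sahni~\cite{DekelSahni83}, Rote~\cite{Rote86} solved $\Prob$ in
$O(\log^2n)$ time on a concurrent-read exclusive-write (CREW) PRAM with
$n^2$ processors. We know of no earlier polylogarithmic-time algorithm
whose work (total number of operations) is subquadratic. The second is
dynamic computation, in which jobs are inserted and deleted. Unit-length
jobs can be handled by dynamic matching in convex bipartite
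graphs~\cite{BGHK07}, and there are sublinear update bounds for the
different problem in which each job occupies a fixed
interval~\cite{GP22}. Neither result covers $\Prob$ with arbitrary
processing times. We are thus led to ask how much the greedy algorithm
really needs to remember about its earlier decisions.

{\bf Our contributions.} Our first result is that it needs to remember
one number. Let $p_1\leq\cdots\leq p_n$ be the processing times, and let
$x_j\in[0,p_j]$ be the amount of job $j$ taken by Edmonds' algorithm
when it scans the jobs in this order. The $x_j$ are defined without
reference to which jobs are accepted. Starting from $z_0=0$, put
\[
z_j=(z_{j-1}+x_j)\bmod p_j.
\]
Then the greedy algorithm accepts job $j$ if and only if
$z_{j-1}+x_j\geq p_j$ (Theorem~\ref{thm:carry}). Because the moduli never
decrease, a block of $m$ jobs acts on the carry as a piecewise
translation with only $O(m)$ pieces, and composing two blocks amounts to
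merging two sorted lists.

Our second result is a deterministic CREW PRAM algorithm for $\Prob$
that takes $O(\log n\log\log n)$ time and $O(n\log n)$ work
(Theorem~\ref{thm:parallel}). It is faster than Rote's algorithm, and it
reduces the work from roughly quadratic to that of the sequential
algorithms, which is optimal for algebraic computation trees. The input
may consist of arbitrary positive reals; we only add, subtract, and
compare them.

Our third result is a tradeoff for the dynamic problem. Suppose that the
processing times are within a factor $\rho$ of one another. For any
integer $k\geq1$, we maintain a feasible set whose size is within $k$ of
the maximum in $O(\rho^{1/k}\log^3n+k\log^2n+\log^4n)$ worst-case time per
update (Theorem~\ref{thm:dynamic}). The set is implicit: we report its
size and answer membership queries. For example, $O(\log^4n)$ time
suffices for error $1$ when $\rho=O(\log n)$, and for error
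$O(\log n/\log\log n)$ when $\rho$ is polynomial in $n$.

Under the online matrix-vector (OMv) conjecture~\cite{HKNS15}, the
exponent $1/k$ is optimal to within a factor of two for each fixed $k$,
and exact answers cannot be maintained in $O(n^{1/2-\varepsilon})$
amortized time even when $\rho\leq3$ (Theorem~\ref{thm:lower}). Both lower
bounds hold for insertions alone and for deletions alone. Thus the
logarithmic insertion time in~\cite{MP26} depends in an essential way on
the jobs arriving in sorted order.

We fix notation in Section~\ref{sec:prelims} and prove the carry rule in
Section~\ref{sec:carry}. The parallel algorithm is in
Section~\ref{sec:parallel}, the dynamic data structure in
Section~\ref{sec:dynamic}, and the dynamic lower bound in
Section~\ref{sec:lower}. Section~\ref{sec:concs} lists two open
questions. Appendix~\ref{sec:variant} shows that the exponent $1/2$ in
the lower bound cannot be raised.

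\section{Preliminaries}
\label{sec:prelims}

We largely adopt the notation of~\cite{MP26}. We write $\alpha.d$ and
$\alpha.p$ for the deadline and processing time of a job $\alpha$; both
are positive reals. The jobs of a job-set $S$ carry distinct integer
identifiers. We order jobs by deadline ($\prec_d$) and by processing
time ($\prec_p$), breaking ties by identifier in both cases. It is
convenient to have a sentinel $\bot$, not itself a job, that has
$\bot.d=0$ and comes first in $\prec_d$. The \emph{spread} of a nonempty
job-set is the ratio of its largest processing time to its smallest.
Arithmetic operations and comparisons take unit time throughout.

For any subset $X$ of $S$ and any $\gamma$ in $S+\bot$, we define
\[
\work(X)=\sum_{\alpha\in X}\alpha.p,
\qquad
\gap(X,\gamma)=\gamma.d-\work(\{\beta\in X\mid\beta\preceq_d\gamma\}).
\]

\begin{lemma}
\label{lem:feasible}
A subset $X$ of $S$ is feasible if and only if $\gap(X,\gamma)\geq0$ for
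all $\gamma$ in $S+\bot$.
\end{lemma}
\begin{proof}
If we run $X$ in the order $\prec_d$, then each $\gamma$ in $X$ finishes
at time $\gamma.d-\gap(X,\gamma)$. Conversely, if $\gap(X,\gamma)<0$, then
more than $\gamma.d$ units of work are due by time $\gamma.d$.
\end{proof}

Let $\alpha_1\prec_p\cdots\prec_p\alpha_n$ be the jobs of $S$, and put
$p_j=\alpha_j.p$ and $S_j=\{\alpha_1,\ldots,\alpha_j\}$. The greedy
algorithm starts with $X_0=\emptyset$, and sets $X_j=X_{j-1}+\alpha_j$ if
this set is feasible and $X_j=X_{j-1}$ otherwise. We define $\greedy(S)$
as $X_n$, and $\rank(S)$ as the maximum size of a feasible subset of $S$.
Moore~\cite{Moore68} proved that $|\greedy(S)|=\rank(S)$; see
also~\cite[Sec.~4]{MP26}.

For any subset $X$ of $S$, we define
\begin{equation}
\label{eq:rank}
r(X)=\work(X)+\min_{\gamma\in S+\bot}\gap(X,\gamma)
=\min_{\gamma\in S+\bot}
\bigl(\gamma.d+\work(\{\beta\in X\mid\gamma\prec_d\beta\})\bigr).
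\end{equation}
This is the polymatroid rank of Menezes and
Plaxton~\cite[Sec.~6.1]{MP26}, who show that it is normalized, monotone,
and submodular. Since $\gap(X,\bot)=0$, we have $r(X)=\work(X)$ for
feasible $X$. The \emph{marginal} of $\alpha_j$ is
\[
x_j=x(\alpha_j)=r(S_j)-r(S_{j-1}).
\]
Note that $S_{j-1}$ contains all of the earlier jobs, whether or not
they are accepted.

\begin{lemma}
\label{lem:marginal}
We have $0\leq x_j\leq p_j$ for all $j$, and
$\sum_{\beta\preceq_d\gamma}x(\beta)\leq\gamma.d$ for all $\gamma$ in $S$.
\end{lemma}
\begin{proof}
Adding $\alpha_j$ to $X$ raises each term of the second minimum
in~\eqref{eq:rank} by $0$ or $p_j$, which gives the first claim. Let
$D=\{\beta\in S\mid\beta\preceq_d\gamma\}$. For $\alpha_j$ in $D$,
submodularity gives $x_j\leq r(D\cap S_j)-r(D\cap S_{j-1})$. These upper
bounds sum to $r(D)\leq\gamma.d$.
\end{proof}

\section{The Carry Rule}
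\label{sec:carry}

\subsection{Rounding the Marginals}

An \emph{item} is a pair $(x,p)$ with $p>0$ and $0\leq x\leq p$; we call
$p$ its modulus. A \emph{block} is a nonempty sequence of items with
nondecreasing moduli. The \emph{carry rule} scans a block while holding
a nonnegative carry $z$ that is initially less than the first modulus.
At item $(x,p)$ it adds $x$ to $z$, and if now $z\geq p$, it accepts the
item and subtracts $p$ from $z$. Afterwards the carry lies in $[0,p)$.

\begin{theorem}[Carry rule]
\label{thm:carry}
Started with carry zero on the block $(x_1,p_1),\ldots,(x_n,p_n)$, the
carry rule accepts the $j$th item if and only if $\alpha_j$ belongs to
$\greedy(S)$.
\end{theorem}
\begin{proof}
Put $z_j=r(S_j)-\work(X_j)$. Then $z_0=0$, and $z_{j-1}+x_j$ equals
$z_j+p_j$ if $\alpha_j$ is accepted and $z_j$ otherwise. It is therefore
enough to prove that $0\leq z_j<p_j$ for $j\geq1$. The lower bound holds
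because $r(S_j)\geq r(X_j)=\work(X_j)$.

Let $\gamma$ be the $\prec_d$-last element of $S+\bot$ with
$\gap(X_j,\gamma)<p_j$; it exists because $\bot$ qualifies. Consider a
rejected job $\alpha_i$ with $i\leq j$. As $X_{i-1}$ is feasible and
$X_{i-1}+\alpha_i$ is not, Lemma~\ref{lem:feasible} gives a job
$\gamma'\succeq_d\alpha_i$ with $\gap(X_{i-1},\gamma')<p_i$. Then
\[
\gap(X_j,\gamma')\leq\gap(X_{i-1},\gamma')<p_i\leq p_j,
\]
so $\alpha_i\preceq_d\gamma'\preceq_d\gamma$. Thus $S_j$ and $X_j$
contain the same jobs after $\gamma$, and~\eqref{eq:rank} yields
\[
r(S_j)\leq\gamma.d+\work(\{\beta\in X_j\mid\gamma\prec_d\beta\})
=\work(X_j)+\gap(X_j,\gamma)<\work(X_j)+p_j.\qedhere
\]
\end{proof}

For example, let the pairs $(\alpha.p,\alpha.d)$ be $(3,4)$, $(4,5)$,
$(5,9)$, $(6,12)$, and $(7,16)$. The marginals are $3,2,4,3,4$, the
successive carries are $0,2,1,4,1$, and the first, third, and fifth jobs
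are accepted.\footnote{An inequality similar in form to $0\leq z_j<p_j$
is used in queueing theory to compare a
shortest-remaining-processing-time queue with a queue from which all
long jobs have been removed; see Banerjee, Budhiraja, and
Puha~\cite{BBP22}.}

\subsection{Carry Maps}

We now describe the effect of a block on all incoming carries at once.
When the modulus is $p$, we encode a count $c$ of accepted items and a
carry $z$ as the single real $cp+z$.

For $0<p\leq q$, a \emph{$(p,q)$-map} is a function $F:\Reals\to\Reals$
such that $F(u+p)=F(u)+q$ for all $u$, and $F(u)-u$ is a nondecreasing
right-continuous step function with finitely many jumps in each period
of length $p$. The jumps in one period sum to $q-p$, and
\begin{equation}
\label{eq:expand}
F(u+\eta)\geq F(u)+\eta\qquad\text{for all }\eta\geq0.
\end{equation}
If $G$ is a $(q,s)$-map, then $G\circ F$ is a $(p,s)$-map, as one sees by
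writing $G(F(u))-u=(G(F(u))-F(u))+(F(u)-u)$. The $(p,q)$-map
\[
E_{p,q}(u)=u+(q-p)\lfloor u/p\rfloor
\]
changes the modulus from $p$ to $q$ and preserves both count and carry.

For any block $I$, let $p_I$ and $q_I$ be its first and last moduli. We
define $F_I$ as follows. If the carry rule, started on $I$ with carry
$z$, accepts $c'$ items and ends with carry $z'$, then
$F_I(cp_I+z)=(c+c')q_I+z'$ for every integer $c$.

\begin{lemma}
\label{lem:map}
For any block $I$, the function $F_I$ is a $(p_I,q_I)$-map. If $I$ is the
concatenation of blocks $J$ and $J'$, then
\begin{equation}
\label{eq:concat}
F_I=F_{J'}\circ E_{q_J,p_{J'}}\circ F_J.
\end{equation}
\end{lemma}
\begin{proof}
Equation~\eqref{eq:concat} says that the count and carry leaving $J$ are
those entering $J'$. For a single item $(x,p)$ we have $F_I(u)=u+x$,
which is a $(p,p)$-map. The first claim follows by induction.
\end{proof}

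A \emph{table} of length $m$ for a $(p,q)$-map $F$ is a sequence
$0=a_1\leq\cdots\leq a_m=p$ that includes every jump point in $[0,p]$,
together with the values $F(a_i)$. Repeated and superfluous points are
allowed. If $0\leq z<p$ and $a_i$ is the last point not exceeding $z$,
then
\[
F(cp+z)=cq+F(a_i)+z-a_i.
\]
We store every encoded number as a quotient and a remainder. Since
$z-a_i<q$, one comparison restores this form, so no floor operations are
needed.

\begin{lemma}
\label{lem:compose}
Given tables of lengths $m$ and $m'$ for a $(p,q)$-map $F$ and a
$(q,s)$-map $G$, we can compute a table of length $m+m'$ for $G\circ F$
using one merge of sorted sequences of lengths $m$ and $m'$, and $O(1)$
further CREW PRAM steps of $O(m+m')$ work.
\end{lemma}
\begin{proof}
Translate each point in the table of $G$ by the multiple of $q$ that puts
it in $[F(0),F(0)+q)$, and translate its value by the same multiple of
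$s$. In sorted order, the new points $b_1,\ldots,b_{m'}$ are a cyclic
rotation of the old ones, and the rotation is found by comparing each
pair of adjacent entries with the remainder of $F(0)$. Merge
$F(a_1),\ldots,F(a_m)$ with $b_1,\ldots,b_{m'}$, placing the former first
in case of ties. The position of an element in the result identifies its
neighbors in the other sequence.

For each $a_i<p$, these neighbors (taken cyclically) let us evaluate
$G(F(a_i))$, and we have $G(F(p))=G(F(0))+s$. We replace each $F(a_i)$ in
the merged sequence by the point $a_i$ with its value $G(F(a_i))$. For
each $b_j$, let $i$ satisfy $F(a_i)\leq b_j<F(a_{i+1})$, and put
$u=a_i+b_j-F(a_i)$. If $u<a_{i+1}$, then $F(u)=b_j$, and we replace $b_j$
by the point $u$ with value $G(b_j)$. Otherwise $F$ jumps over $b_j$, and
we replace $b_j$ by a copy of the entry for $a_{i+1}$.

The resulting points are sorted. They include every jump point $u$ of
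$G\circ F$ in $[0,p]$, because either $F$ jumps at $u$ or $G$ jumps at
$F(u)$.
\end{proof}

A single item and a map $E_{p,q}$ each have a table of length two. Hence
Lemmas~\ref{lem:map} and~\ref{lem:compose} give a table of length $4m-2$
for any block of $m$ items.

\section{Parallel Implementation}
\label{sec:parallel}

We use one parallel primitive: two sorted sequences of total length $m$
can be merged on a CREW PRAM in $O(\log\log m)$ time and $O(m)$
work~\cite{Kruskal83}; see also~\cite[Ch.~4]{JaJa92}. In particular,
merge sort takes $O(\log n\log\log n)$ time and $O(n\log n)$ work.

\begin{lemma}
\label{lem:parallelMarginals}
The marginals of $n$ jobs can be computed on a CREW PRAM in
$O(\log n\log\log n)$ time and $O(n\log n)$ work.
\end{lemma}
\begin{proof}
We evaluate a version of the two-number subtree summary
of~\cite[Sec.~3.1]{MP26} for all of the sets $S_j$ at once. Place the
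jobs at the leaves of a balanced binary tree in the order $\prec_d$, and
let $S_v$ be the set of jobs below node $v$. For $0\leq i\leq|S_v|$, let
$Y$ consist of the first $i$ jobs of $S_v$ under $\prec_p$, and define
\[
w_v[i]=\work(Y),\qquad g_v[i]=\min_{\gamma\in S_v}\gap(Y,\gamma).
\]
These values are immediate at a leaf. If $v$ has left child $v_1$ and
right child $v_2$, we merge their $\prec_p$-sorted job lists. The
position of the $i$th merged job in its original list determines the
numbers $i_1$ and $i_2=i-i_1$ of jobs of $Y$ below the two children, and
\[
w_v[i]=w_{v_1}[i_1]+w_{v_2}[i_2],\qquad
g_v[i]=\min\bigl(g_{v_1}[i_1],\,g_{v_2}[i_2]-w_{v_1}[i_1]\bigr).
\]
Each level of the tree takes $O(\log\log n)$ time and $O(n)$ work. At the
root $v$, we have $r(S_j)=w_v[j]+\min(0,g_v[j])$.
\end{proof}

It remains to run the carry rule. As in carry-lookahead addition and the
parallel simulation of finite-state machines~\cite{LF80}, we compose
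transition functions in a tree. Our state space is infinite, but
Lemma~\ref{lem:compose} keeps the functions small.

\begin{theorem}[Parallel algorithm]
\label{thm:parallel}
For any set $S$ of $n$ jobs, $\greedy(S)$ and a schedule with the fewest
late jobs can be computed deterministically in $O(\log n\log\log n)$ time
and $O(n\log n)$ work on a CREW PRAM with unit-cost addition,
subtraction, and comparison of reals. Any algebraic computation tree
that computes $\rank(S)$ has depth $\Omega(n\log n)$.
\end{theorem}
\begin{proof}
Compute the marginals by Lemma~\ref{lem:parallelMarginals}, and place the
items $(x_j,p_j)$ in order at the leaves of a balanced binary tree. Each
node corresponds to a block $I$. We compute tables for all of the maps
$F_I$ from the bottom up, using~\eqref{eq:concat} and
Lemma~\ref{lem:compose}. The table lengths are known in advance, so no
compaction is needed. They sum to $O(n)$ on each level, and hence each
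level takes $O(\log\log n)$ time and $O(n)$ work.

Next we compute the carry entering each node, from the top down. The
root receives zero. A node that receives $z$ passes $z$ to its left child
$J$ and $F_J(z)\bmod q_J$ to its right child. To evaluate $F_J(z)$, we
test all of the conditions $a_i\leq z<a_{i+1}$ in parallel; exactly one
holds. Each level takes $O(1)$ time and $O(n)$ work. Every leaf now
decides whether its item is accepted, and by Theorem~\ref{thm:carry} we
obtain $\greedy(S)$. One more sort lists these jobs in the order
$\prec_d$, followed by the rest.

The lower bound is a standard application of Ben-Or's
theorem~\cite{BenOr83}, which states that deciding membership in a subset
of $\Reals^n$ with $C$ connected components requires depth
$\Omega(\log C-n)$. If all processing times are $1$, then $\rank(S)=n$
exactly when the $i$th smallest deadline is at least $i$ for all $i$.
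With $O(n)$ more operations we can check that the deadlines are positive
and sum to $n(n+1)/2$. The deadline vectors passing all of these tests
are the $n!$ permutations of $(1,\ldots,n)$.
\end{proof}

\section{Dynamic Implementation}
\label{sec:dynamic}

In this section, $S$ is initially empty, an update inserts or deletes one
job, and $n\geq2$ is a given upper bound on $|S|$. A single update can
change many marginals. We show that the marginals that affect the carry
nevertheless form a list that can be maintained by a few splits and
concatenations. We then attach a short approximate carry map to each
piece of this list.

\subsection{Pivots}

Let $T$ be a red-black tree whose leaves are the elements of $S+\bot$ in
the order $\prec_d$. For any node $v$, let $C_v$ be the set of leaves
below $v$, and let $S_v=C_v\cap S$. For any subset $X$ of $S$, we define
$\tight_v(X)$ as the $\prec_d$-first $\gamma$ in $C_v$ that minimizes
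$\gap(X,\gamma)$. Thus $\tight_v(\emptyset)$ is the first leaf below $v$.

\begin{lemma}
\label{lem:tight}
For any node $v$ and any subset $X$ of $S$, we have
$\tight_v(X)=\tight_v(X\cap S_v)$. If $\gamma=\tight_v(X)$ differs from
$\gamma'=\tight_v(X+\alpha)$, then $\gamma\prec_d\alpha\preceq_d\gamma'$.
\end{lemma}
\begin{proof}
For $\gamma_1\prec_d\gamma_2$ in $C_v$,
\begin{equation}
\label{eq:difference}
\gap(X,\gamma_2)-\gap(X,\gamma_1)=\gamma_2.d-\gamma_1.d
-\work(\{\beta\in X\mid\gamma_1\prec_d\beta\preceq_d\gamma_2\}).
\end{equation}
This depends only on $X\cap S_v$, which proves the first claim. It also
cannot increase when $X$ grows, so every leaf of $C_v$ before $\gamma$
keeps a strictly larger gap than $\gamma$. Hence $\gamma\prec_d\gamma'$.
For the pair $(\gamma,\gamma')$, adding $\alpha$
changes~\eqref{eq:difference} from nonnegative to negative, so
$\gamma\prec_d\alpha\preceq_d\gamma'$.
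\end{proof}

For any job $\theta$, let $\Before{\theta}$ and $\Upto{\theta}$ consist of
the jobs $\beta$ in $S$ with $\beta\prec_p\theta$ and
$\beta\preceq_p\theta$, respectively. We also allow $\theta=\infty$, which
follows every job. Given a job $\alpha$ in $S_v$, put
$\gamma=\tight_v(\Before{\alpha})$ and $\gamma'=\tight_v(\Upto{\alpha})$.
We say that $\alpha$ is \emph{clear} at $v$ if $\gamma'\prec_d\alpha$, and
that it is a \emph{pivot} of $v$ if $\gamma\neq\gamma'$. By
Lemma~\ref{lem:tight}, no job is both. The \emph{record} of a pivot
consists of $\alpha$, $\gamma'$, and the item $(x,\alpha.p)$, where
\[
x=\gap(\Before{\alpha},\gamma')-\gap(\Before{\alpha},\gamma)\in[0,\alpha.p).
\]
Let $L_v$ list the records of the pivots of $v$ in the order $\prec_p$.
When we omit $v$, we mean the root.

\begin{lemma}
\label{lem:pivots}
The marginal of a job $\alpha$ is $\alpha.p$ if $\alpha$ is clear, the
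recorded value $x$ if $\alpha$ is a pivot, and zero otherwise. The set
$\greedy(S)$ consists of the clear jobs and the pivots accepted when the
carry rule is run on $L$ from carry zero. The orders $\prec_p$ and
$\prec_d$ agree on the pivots.
\end{lemma}
\begin{proof}
By~\eqref{eq:rank}, we have
$x(\alpha)=\alpha.p+\gap(\Upto{\alpha},\gamma')-\gap(\Before{\alpha},\gamma)$.
If $\alpha$ is clear, then $\gamma=\gamma'\prec_d\alpha$ and the two gaps
are equal. Otherwise
$\gap(\Upto{\alpha},\gamma')=\gap(\Before{\alpha},\gamma')-\alpha.p$, which
gives the other two cases. The carry rule accepts every item $(p,p)$ and
rejects every item $(0,p)$, in both cases without changing the carry.
The second claim thus follows from Theorem~\ref{thm:carry}. Finally, for
pivots $\alpha\prec_p\beta$, Lemma~\ref{lem:tight} gives
$\alpha\preceq_d\tight(\Upto{\alpha})\preceq_d\tight(\Before{\beta})\prec_d\beta$.
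\end{proof}

\subsection{Maintaining the Pivots}

The lists $L_v$ fit together like the partial convex hulls of Overmars
and van Leeuwen~\cite{OvL81}, and we adapt their method. We store each
$L_v$ at the leaves of a balanced binary tree of height at most
$h=O(\log n)$, where $h\geq1$. We call its nodes \emph{list nodes}, and
identify each list node with the block of items below it. A list node
stores its number of records and its first and last records. List nodes
are never modified and may be shared by several lists. With path
copying, a split or concatenation takes $O(\log n)$ time, creates
$O(\log n)$ list nodes, and leaves its operands
intact~\cite{Tarjan83,DSST89}.

\begin{lemma}
\label{lem:maintain}
The list $L$ and the number of clear jobs can be maintained in
$O(\log^4n)$ worst-case time per update. Each update creates
$O(\log^2n)$ list nodes.
\end{lemma}
\begin{proof}
We keep $S$ in a balanced search tree ordered by $\prec_p$. We also keep
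it in a two-dimensional range tree that returns the number and total
work of the jobs in any product of a $\prec_d$-interval and a
$\prec_p$-interval. Such a tree supports queries and updates in
$O(\log^2n)$ worst-case time~\cite{WL85}. In particular, it supplies any
value $\gap(\Before{\theta},\gamma)$ or $\gap(\Upto{\theta},\gamma)$. Each
node $v$ of $T$ stores its first and last leaves and the list $L_v$. We
can read $\tight_v(\Upto{\theta})$ from the last record of $L_v$ whose job
does not follow $\theta$; if there is no such record, it is the first
leaf. The value $\tight_v(\Before{\theta})$ is found similarly.

Let $v$ have left child $v_1$ and right child $v_2$. Then $\tight_v(X)$ is
whichever of $\tight_{v_1}(X)$ and $\tight_{v_2}(X)$ has the smaller gap,
with ties going to the former. Let $\theta_v$ be the $\prec_p$-first job
$\theta$ of $S$ for which $\tight_v(\Upto{\theta})$ lies in $C_{v_2}$, or
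$\infty$ if there is none. By Lemma~\ref{lem:tight}, this condition is
monotone in $\theta$, so binary search finds $\theta_v$ in $O(\log^3n)$
time. If $\theta_v=\infty$, then $L_v=L_{v_1}$. Otherwise $L_v$ consists
of the records of $L_{v_1}$ strictly before $\theta_v$, a new record for
$\theta_v$, and the records of $L_{v_2}$ strictly after $\theta_v$. We
build it with two splits and two concatenations.

Let $f_v(\theta)$ count the jobs in $\Before{\theta}$ that are clear at
$v$; at a leaf it is zero. A job of $S_v$ that precedes $\theta_v$ is
clear at $v$ if and only if it is clear at $v_1$ or belongs to $S_{v_2}$.
Any other job is clear at $v$ if and only if it is clear at $v_2$. Hence
\[
f_v(\theta)=
\begin{cases}
f_{v_1}(\theta)+|S_{v_2}\cap\Before{\theta}|&\text{if }\theta\preceq_p\theta_v,\\
f_{v_2}(\theta)+\kappa_v&\text{otherwise,}
\end{cases}
\]
where $\kappa_v=f_v(\theta_v)-f_{v_2}(\theta_v)$. We store $\theta_v$ and
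$\kappa_v$ at $v$. Evaluating $f_v$ then follows one downward path and
takes $O(\log^3n)$ time, and the same bound holds for computing
$\kappa_v$. The number of clear jobs is $f(\infty)$.

By Lemma~\ref{lem:tight} and~\eqref{eq:difference}, everything stored at
$v$ depends only on the subtree of $T$ rooted at $v$. An update,
including rebalancing, changes $O(\log n)$ such subtrees. We recompute
their roots from the bottom up, spending $O(\log^3n)$ time and creating
$O(\log n)$ list nodes for each.
\end{proof}

\subsection{Thinning a Carry Map}

Exact tables for large list nodes are too long to rebuild after every
update, so we shorten them after each composition, in the spirit of
merge-based quantile summaries~\cite{MunroPaterson80}. A small error in
the carry can later be magnified by a jump, so errors in the output of a
map do not compose well. We measure error in the input instead. For
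$(p,q)$-maps $F$ and $G$ and a real $\eta\geq0$, we say that $G$
\emph{lags $F$ by at most $\eta$} if $F(u)\leq G(u+\eta)$ for all $u$.

\begin{lemma}
\label{lem:lag}
If $G_1$ lags the $(p,q)$-map $F_1$ by at most $\eta_1$, and $G_2$ lags
the $(q,s)$-map $F_2$ by at most $\eta_2$, then $G_2\circ G_1$ lags
$F_2\circ F_1$ by at most $\eta_1+\eta_2$.
\end{lemma}
\begin{proof}
By monotonicity and~\eqref{eq:expand},
$F_2(F_1(u))\leq G_2(G_1(u+\eta_1)+\eta_2)\leq G_2(G_1(u+\eta_1+\eta_2))$.
\end{proof}

\begin{lemma}
\label{lem:thin}
Given a table of length $m$ for a $(p,q)$-map $F$ and an integer
$K\geq1$, we can compute in $O(m)$ time a table of length at most $K+2$
for a $(p,q)$-map $G$ that lags $F$ by at most $(q-p)/K$ and satisfies
$G(u)\leq F(u)$ and $\lfloor G(u)/q\rfloor=\lfloor F(u)/q\rfloor$ for all
$u$.
\end{lemma}
\begin{proof}
If $p=q$, then $F$ has no jumps and we take $G=F$. Otherwise put
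$\eta=(q-p)/K$, and let $t$ be the least point of $(0,p]$ with
$\lfloor F(t)/q\rfloor>\lfloor F(0)/q\rfloor$. Then $\lfloor F/q\rfloor$
is constant on $[t,t+p)$. Set $G(t)=F(t)$ and scan $(t,t+p]$ from left to
right, adding each jump of $F$ to a debt that is initially zero. Whenever
the debt is at least $\eta$, and also at $t+p$, let $G$ jump by the whole
debt and reset the debt to zero. Elsewhere $G$ has slope one. Since
$G(t+p)=G(t)+q$, this defines a $(p,q)$-map.

The jumps of $G$ in $(t,t+p]$ sum to $K\eta$, and all but the last are at
least $\eta$, so there are at most $K$ of them. The difference $F-G$ is
the debt, so $G(u)\leq F(u)\leq G(u)+\eta\leq G(u+\eta)$. On $[t,t+p)$ we
have $F(t)\leq G(u)\leq F(u)$, so the quotients agree there, and by
periodicity they agree everywhere.
\end{proof}

\subsection{The Maintained Set}

\begin{theorem}[Dynamic algorithm]
\label{thm:dynamic}
Let $n\geq2$ and $k\geq1$ be given integers and let $\rho\geq1$ be a given
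real. Suppose that $S$ always has at most $n$ jobs and spread at most
$\rho$. There is a deterministic data structure with worst-case update
time
\[
O(\rho^{1/k}\log^3n+k\log^2n+\log^4n)
\]
that represents a feasible subset $Y$ of $S$ with $|Y|\geq\rank(S)-k$. It
reports $|Y|$ in constant time and tests membership in $Y$ in
$O(\log^2n)$ time.
\end{theorem}
\begin{proof}
Put $b=\rho^{1/k}$ and $K=\lceil bh\rceil$. We may assume that $b\leq n$,
since otherwise there is time to solve the problem afresh after each
update.

\emph{Updates.} We use Lemma~\ref{lem:maintain}, and give each list node
$I$ a table for a $(p_I,q_I)$-map $G_I$ when it is created. At a leaf,
$G_I=F_I$. If $I$ has children $J$ and $J'$, we obtain $G_I$ by applying
Lemma~\ref{lem:thin} to $G_{J'}\circ E_{q_J,p_{J'}}\circ G_J$. This takes
$O(K)$ time per list node and $O(b\log^3n)$ time per update.

After each update, we cut $L$ into \emph{runs} by repeatedly taking the
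longest prefix $R$ of the remainder with $q_R\leq bp_R$. The first modulus
of each run is more than $b$ times that of the preceding run, so there
are at most $k$ runs. Each run is a concatenation of $O(\log n)$ list
nodes, which we call its \emph{pieces}. Starting from zero, we apply the
maps $G_I$ of all pieces in order, changing modulus between pieces by the
appropriate map $E$, and we save the carry entering each piece. With
binary search in the tables, this takes $O(k\log^2n)$ time. Let $c$ be
the final count, or zero if $L$ is empty.

\emph{The set $Y$.} For a list node $I$ and a carry $z$ in $[0,p_I)$, we
define a set $\select(I,z)$ of pivots. At a leaf with item $(x,p)$, it
contains the pivot if $z+x\geq p$ and is empty otherwise. If $I$ has
children $J$ and $J'$, then
\[
\select(I,z)=\select(J,z)\cup\select(J',G_J(z)\bmod q_J).
\]
Write $x(P)$ for the sum of the marginals in a block $P$. We claim that
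\begin{enumerate}
\item[(a)] $|\select(I,z)|=\lfloor G_I(z)/q_I\rfloor$;
\item[(b)] $\work(\select(I,z))+(G_I(z)\bmod q_I)\leq z+x(I)$; and
\item[(c)] the selected pivots in any prefix $P$ of $I$ have work at most
$z+x(P)$.
\end{enumerate}
All three hold at a leaf. Suppose that they hold for $J$ and $J'$. Adding
the two instances of (a), and the two instances of (b), proves (a) and
(b) for the composition before thinning. Thinning preserves the quotient
and does not increase the remainder, so they hold for $G_I$. Property (c)
is inherited from $J$ if $P$ lies within $J$; otherwise it follows by
adding (b) for $J$ to (c) for $J'$.

Let $Y$ consist of the clear jobs and the pivots selected in each piece
from its saved carry. The same argument, applied along the sequence of
pieces, shows that $c$ pivots are selected, and that those in any prefix
$P$ of $L$ have work at most $x(P)$. Thus we know $|Y|$. For any job
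$\gamma$, Lemma~\ref{lem:pivots} shows that the pivots
$\beta\preceq_d\gamma$ form a prefix of $L$ and that every clear job has
marginal equal to its processing time. By Lemma~\ref{lem:marginal},
\[
\work(\{\beta\in Y\mid\beta\preceq_d\gamma\})
\leq\sum_{\beta\preceq_d\gamma}x(\beta)\leq\gamma.d,
\]
so $Y$ is feasible. To test a job of $S$ for membership, we search $L$ to
learn whether it is clear, a pivot, or neither. For a pivot, we follow
the definition of $\select$ down from its piece, using $O(\log n)$ table
lookups.

\emph{Accuracy.} If $I$ has children $J$ and $J'$, then
$(q_J-p_J)+(q_{J'}-p_{J'})\leq q_I-p_I$. By Lemmas~\ref{lem:lag}
and~\ref{lem:thin} and induction, if $I$ has height $i$, then $G_I$ lags
$F_I$ by at most $i(q_I-p_I)/K$. For a run $R$, let $G_R$ be the
composition of the maps of its pieces and the intervening maps $E$. By
Lemma~\ref{lem:lag}, it lags $F_R$ by at most $h(q_R-p_R)/K\leq p_R$, and
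hence
\[
F_R(u)\leq G_R(u+p_R)=G_R(u)+q_R.
\]
Let $u_i$ and $u_i'$ be the values reached after $i$ runs using the maps
$F_R$ and $G_R$, respectively, and let $q_i$ be the last modulus of the
$i$th run. Every map involved is monotone and sends a shift by one input
modulus to a shift by one output modulus. The last display therefore
gives $u_i\leq u_i'+iq_i$ by induction on $i$. So the carry rule accepts
at most $c+k$ pivots, and Lemma~\ref{lem:pivots} gives
$\rank(S)\leq|Y|+k$.
\end{proof}

\section{A Conditional Lower Bound}
\label{sec:lower}

In the OMv problem, we receive an $N\times N$ Boolean matrix $M$ and then
$N$ Boolean vectors $y$, and must output each Boolean product $My$ before
seeing the next vector. Henzinger, Krinninger, Nanongkai, and
Saranurak~\cite{HKNS15} conjecture that for no $\varepsilon>0$ can this be
done in $O(N^{3-\varepsilon})$ time with error probability at most $1/3$.
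They prove that the conjecture also excludes such an algorithm when $M$
may first be preprocessed in polynomial
time~\cite[Theorem~2.2]{HKNS15}.\footnote{We assume only the original
conjecture. We do not use its ``hinted'' variants, which are affected by
recent algorithms of Alman and Vassilevska Williams~\cite{AVW26}.}

Our reduction makes the total accepted work behave like a register that
computes one entry of $My$. We assume that $N\geq2$, index rows and
columns by $0,\ldots,N-1$, and put $H=3N^2$.

\subsection{A One-Register Program}

Consider two kinds of instructions acting on a real register $z$. The
instruction $\shift(\delta,c)$ adds $c\delta$ to $z$, where $\delta$ is a
fixed integer and $c$ is an integer \emph{counter} that we may change
between executions. The instruction $\test(\tau)$, for a fixed integer
$\tau$, adds $1$ to $z$ if $z>\tau$; in that case we say that it fires.
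For a row index $j$ and a vector $y$, our program is as follows.
\begin{enumerate}
\item Execute $\shift(2N,j)$.
\item For $i=0,\ldots,N-1$: execute $\shift(N,y_i)$; then execute
$\test(\tau_{\ell,i})$ for $\ell=N-1,\ldots,0$; then execute
$\shift(-N,y_i)$. Here
\[
\tau_{\ell,i}=\ell(2N+i)+(2-M_{\ell,i})N-1\in[0,H].
\]
\item Execute $\shift(-3N,j)$.
\end{enumerate}
There are $N^2$ tests and $2N+2$ shifts. Only the counters depend on $j$
and $y$.

\begin{lemma}
\label{lem:program}
If the register starts in $(-1,0]$, then it stays in $(-1,H]$, and its
final value is at most zero if and only if $(My)_j=0$.
\end{lemma}
\begin{proof}
All constants are integers, so $\lceil z\rceil$ evolves exactly as the
register does when started at zero. We may thus assume that it starts at
zero. Put $e_i=\sum_{i'<i}M_{j,i'}y_{i'}$. We claim that iteration $i$
begins with $z=j(2N+i)+e_i$, which is true for $i=0$.

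Since $0\leq e_i<N$, the first shift of iteration $i$ leaves
$j(2N+i)\leq z<j(2N+i)+2N$. No test with $\ell>j$ fires, because
$\tau_{\ell,i}\geq(j+1)(2N+i)$. The test with $\ell=j$ fires exactly when
$e_i+y_iN\geq(2-M_{j,i})N$, that is, when $y_i=M_{j,i}=1$. All $j$ tests
with $\ell<j$ fire, because $\tau_{\ell,i}<j(2N+i)$. The iteration
therefore ends with $z=j(2N+i+1)+e_{i+1}$, proving the claim. The
register always lies between $0$ and $3Nj+2N\leq H$, and its final value
is $e_N$.
\end{proof}

\subsection{Simulating the Program with Jobs}

Fix an integer $k\geq0$. Write down $k+1$ copies of the program, numbered
$0,\ldots,k$, and end each with an extra \emph{output} instruction. We
replace every instruction by a gadget, which consists of some jobs and a
number called its \emph{span}. The \emph{end time} of a gadget is the sum
of its span and all earlier spans, and the deadline of each of its jobs
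is the end time plus an \emph{offset}. In copy $g$, all processing times,
offsets, and spans are measured in units of $2(8N^2)^g$.

The gadgets appear in the following table. There $p$ is $7N^2$ plus the
number of earlier tests in the same copy, so $7N^2\leq p\leq8N^2$.
\begin{center}
\begin{tabular}{llll}
\toprule
Instruction&Jobs (processing time, offset)&Span&Designated jobs\\
\midrule
$\test(\tau)$&$A=(p,\tau)$ and $B=(p+1,H)$&$p$&$A$ if $z\leq\tau$, else $B$\\[2pt]
$\shift(\delta,c)$&$m$ fillers $(p,H)$&$mp$&the first $m-a$ fillers\\
&and $a$ control pairs&&and all control pairs\\[2pt]
output&one job $(p,0)$&$p$&this job if $z\leq0$\\
\bottomrule
\end{tabular}
\end{center}
A control pair is either an \emph{up pair}, consisting of two jobs
$((p+\delta)/2,H)$, or a \emph{down pair}, consisting of two jobs
$((p-\delta)/2,H)$. We take $m=4N^2$ for the first and last shifts of a
copy and $m=2N$ for the others. A shift gadget may contain any number
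$a\leq m$ of pairs, provided that the number of up pairs minus the number
of down pairs is $c$. The identifiers of the noncontrol jobs increase in
the order in which the jobs are listed.

The last column defines a set of designated jobs, one gadget at a time.
In it, $z$ denotes the total work of the designated jobs of all earlier
gadgets minus the total span of those gadgets, in the units of the
current copy.

\begin{lemma}
\label{lem:simulate}
Let $S$ be a job-set constructed in this way, and let $C$ be $(k+1)N^2$
plus the sum of $m+a$ over all shift gadgets. Then $\rank(S)=C$ if
$(My)_j=1$, and $\rank(S)=C+k+1$ if $(My)_j=0$.
\end{lemma}
\begin{proof}
The designated work of a test gadget exceeds its span by $1$ if $z>\tau$,
and equals its span otherwise. That of a shift gadget is its span plus
$c\delta$. Thus $z$ evolves as the register does. It starts at zero in
copy $0$. If it starts in $(-1,0]$ in some copy, then
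Lemma~\ref{lem:program} applies to that copy, and the output gadget leaves
$z$ in $(-8N^2,0]$. In the units of the next copy, this interval is
$(-1,0]$. So Lemma~\ref{lem:program} applies to every copy, and each
output job is designated if and only if $(My)_j=0$. Exactly $C$ other
jobs are designated. It remains to show that the set $X$ of designated
jobs is $\greedy(S)$.

Run $X$ gadget by gadget. The jobs of each gadget finish at most $H$
units after its end time. A job of type $A$ or an output job is
designated only if it finishes on time. Hence $X$ is feasible.

Now let $\alpha$ be a job outside $X$; it is not a control job. Offsets
lie in $[0,H]$, spans exceed $H$, and units never decrease, so every job
of an earlier gadget is due before $\alpha$. Every such job also precedes
$\alpha$ in $\prec_p$. Indeed, the noncontrol jobs are listed in the order
$\prec_p$, and a control job is shorter than all noncontrol jobs of its
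own and later copies.

If $\alpha$ has type $A$ or is an output job, then the designation rule
says that $\alpha$ and the designated jobs of earlier gadgets have total
work exceeding $\alpha.d$. If $\alpha$ has type $B$ or is a filler, then
the designated jobs of its own gadget also precede it in $\prec_p$ and
are due no later. Including them, the total work exceeds the end time by
more than $p-1>H$ units, and so again exceeds $\alpha.d$. In both cases
$\{\beta\in X\mid\beta\prec_p\alpha\}+\alpha$ is infeasible. By induction
along $\prec_p$, the greedy algorithm accepts exactly the jobs of $X$.
\end{proof}

\begin{theorem}[Dynamic lower bound]
\label{thm:lower}
Assume the OMv conjecture, and fix an integer $k\geq0$ and a real
$\varepsilon>0$. No algorithm with error probability at most $1/3$ can
preprocess a job-set $S$ in time polynomial in $n$ and then handle up to
$n$ updates in $O(n^{3/2-\varepsilon})$ total time, reporting a number in
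$[\rank(S)-k,\rank(S)]$ after each. This holds even if $S$ always has at
most $n$ jobs and spread at most $3n^k$, all input numbers are integers
bounded by $n^{O(k+1)}$, and the updates are all insertions or all
deletions.
\end{theorem}
\begin{proof}
Given $M$, build the job-set above with all counters zero. When a vector
$y$ arrives, set the counters $y_i$. Then step the counter $j$ from $0$ up
to $N-1$ and back down to $0$. By Lemma~\ref{lem:simulate}, once the
counters have been set, the reported number exceeds the known value $C$
if and only if $(My)_j=0$. We thus obtain $My$.

Over all $N$ vectors, the counter of a shift gadget undergoes at most
$m/2$ unit changes. To use insertions only, start with no control pairs,
and insert an up pair for each increment and a down pair for each
decrement. To use deletions only, start with $m/2$ pairs of each kind,
and delete a down pair for each increment and an up pair for each
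decrement. In both cases $a\leq m$ at all times.

The values $m$ in one copy sum to $12N^2$. Hence $n=39(k+1)N^2$ bounds
both the number of jobs and the number of updates. Within a copy,
processing times lie between $(7N^2-3N)/2\geq8N^2/3$ and $8N^2$ units, so
the spread is at most $3(8N^2)^k\leq3n^k$. The units are even, so all
numbers are integers, and they are bounded by $n^{O(k+1)}$. The supposed
algorithm would solve OMv in $O(N^2+N^{3-2\varepsilon})$ time after
polynomial preprocessing, contrary to the conjecture.
\end{proof}

For fixed $k\geq1$, taking $\rho=3n^k$ shows that the conjecture excludes
amortized update time $\rho^{1/(2k)-\varepsilon}\log^{O(1)}n$ in
Theorem~\ref{thm:dynamic}. For $k=0$, it excludes exact answers in
$O(n^{1/2-\varepsilon})$ amortized time at spread $3$, where
Theorem~\ref{thm:dynamic} comes within one job of the optimum in
$O(\log^4n)$ time.

\section{Concluding Remarks}
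\label{sec:concs}

Moore's greedy algorithm factors into Edmonds' greedy algorithm followed
by a rounding pass with one carry. The first factor can be handled
quickly both in parallel and under updates. The second reduces to
merging in parallel, but it is expressive enough to multiply a matrix by
a vector, and it accounts for the difficulty of the dynamic problem.

Two quantitative questions remain. We do not know whether $O(\log n)$
parallel time is attainable with $O(n\log n)$ work; the keys in our merges
are produced by earlier merges, which makes them hard to pipeline. We
also do not know where the best exponent of $\rho$ for additive error $k$
lies between the conditional lower bound $1/(2k)$ and the upper bound
$1/k$.

\appendix

\section{An Exact Variant of the Dynamic Data Structure}
\label{sec:variant}

A small change to the data structure of Section~\ref{sec:dynamic} shows
that the exponent of $n$ in Theorem~\ref{thm:lower} is the best possible.

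\begin{lemma}
\label{lem:exact}
Given an upper bound $n$ on $|S|$, and with no restriction on the spread,
we can maintain $\rank(S)$ in $O(\sqrt n\log^2n)$ worst-case time per
update, and test membership in $\greedy(S)$ in $O(\log^2n)$ time.
\end{lemma}
\begin{proof}
Call a list node small if it has at most $\sqrt n$ records. Store a table
for the exact map $F_I$ at each small list node $I$, and no table
elsewhere. By Lemmas~\ref{lem:compose} and~\ref{lem:maintain}, this costs
$O(\sqrt n\log^2n)$ time per update. At each depth of the tree for $L$,
at most $\sqrt n$ nodes are not small. Hence there are $O(\sqrt n\log n)$
maximal small nodes, and they partition $L$. Use them as the pieces in
the proof of Theorem~\ref{thm:dynamic}, with $F_I$ in place of $G_I$.
Passing the carry through them takes $O(\sqrt n\log^2n)$ time and
reproduces the carry rule exactly, so $Y=\greedy(S)$ by
Lemma~\ref{lem:pivots}.
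\end{proof}

\end{document}
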